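\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathcal{T}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\clip}{\mathrm{clipAL}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Simple Action Gap Analysis with a Single Error Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipped Advantage Learning (clipped AL) penalizes an action only while its value is close to that of the greedy action. Zhang, Gan and Tan showed that the resulting action gap lies between those of value iteration and Advantage Learning (AL), and gave a range of clipping ratios for which it equals the gap of AL. Their proof, however, imports two earlier convergence theorems and uses a limit of the clipped iterates that need not exist. In this paper, we give a short proof that needs only the Bellman equations. It rests on one identity between the value error and the action gap. Summed at an optimal action, the identity shows that the value error vanishes, and what remains is a scalar recursion for the gap. The same identity gives their performance loss bound with a better constant. We also show that the published equality fails at the endpoint of its range, unless one assumes the convergence implicit in the original proof.
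\end{abstract}

\section{Introduction}

Value-based reinforcement learning (RL) selects actions by comparing estimated values, so it is more reliable when the best action leads by a wide margin. This margin is called the \textit{action gap} \cite{farahmand11}. Advantage Learning (AL) \cite{baird99,bellemare16} widens it by subtracting a fraction of the current gap in every Bellman update. Zhang, Gan and Tan \cite{zhang22} bounded the performance loss of this scheme (their Theorem 1) and proposed clipped AL, which drops the penalty once the gap is large. Their main result on the new operator (their Theorem 2) compares its action gap with those of value iteration and AL.

The difficulty in this result is that the operators are not contractions in general, and the clipped one is not even continuous. The proof in \cite{zhang22} takes the convergence of the state values from Bellemare et al.\ \cite{bellemare16} and the limit of AL from Kozuno et al.\ \cite{kozuno17}. It then proves a monotonicity and invariance lemma, restarts both operators from a limit $\tilde Q_\infty$ of the clipped iterates, and compares the two orbits by induction. The existence of $\tilde Q_\infty$ is not established.

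We replace all of these ingredients with one identity. If $g_k$ is the gap at iteration $k$, $G^*$ is the true gap, and $u_k$ is the value error shifted by a constant, then the update reads
\[
u_{k+1}+g_{k+1}=G^*+\gamma Pu_k+\alpha_kg_k ,
\]
where $\alpha_k$ is the penalty coefficient in use. The idea is to \textit{read this identity at three actions}. At a greedy action it gives $u_k\ge0$. At an optimal action the gaps telescope, which gives $\sum_k u_k<\infty$. At an arbitrary action it then becomes $g_{k+1}=G^*+\alpha_kg_k+o(1)$, and the theorem follows. No convergence theorem is quoted and no two orbits are compared.

We prove both theorems of \cite{zhang22} in this way and keep their numbering. Each printed statement omits an assumption used in its original proof: a bound on the initial error in Theorem 1, and convergence of the iterates in Theorem 2. We need the latter only when the clipping ratio is exactly at the endpoint of the stated range. Two small examples show that the statements are false without these qualifications.

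\section{Related Work}

Convergence of gap-increasing operators has been studied along two lines. One line treats a whole family of operators. Bellemare et al.\ \cite{bellemare16} proved that the state values have a limit and then identified it with the optimal value function, and Lu et al.\ \cite{lu18} considered random coefficients. Iwaki \cite{iwaki25} built on the approach of \cite{bellemare16} for bounded soft advantages, and extended the loss bound of \cite{zhang22} to that setting. The other line keeps the coefficient constant, which excludes clipping. There Kozuno et al.\ \cite{kozuno17,kozuno19} obtained the limit of AL together with error propagation bounds.

The devices in our proof are borrowed from other settings. Telescoping a distance to the optimal policy is standard for policy mirror descent \cite{evendar09,agarwal21,xiao22}. Here the gap of the optimal action plays the role of that distance, in line with the link between AL and KL regularization found by Vieillard et al.\ \cite{vieillard20}. Shifting the iterates by a geometrically decaying constant is classical for value iteration \cite{puterman94}. The argument closest to ours is that of Liu et al.\ \cite{liu25}, who combine both devices for mirror descent with temporal difference evaluation. Our passage from value error to policy loss is a one-sided form of the estimate of Singh and Yee \cite{singh94}.

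\section{Preliminaries}

We consider a Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with finite state and action spaces, transition kernel $P$, reward $r$ and discount factor $\gamma\in[0,1)$. Products and inequalities of functions are pointwise, and a function of $s$ is also regarded as a function of $(s,a)$. For a deterministic policy $\pi$, we write
\[
Pv(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad P_\pi v(s)=Pv(s,\pi(s)).
\]

\subsection{Bellman Operator}

Given $Q$, let $V(s)=\max_aQ(s,a)$, and define $V_k$ from $Q_k$ in the same way. The \textit{Bellman optimality operator} is $\T Q=r+\gamma PV$. The optimal value functions and the value of a deterministic policy satisfy the Bellman equations
\begin{equation}\label{eq:bellman}
Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a),\qquad V^\pi(s)=r(s,\pi(s))+\gamma P_\pi V^\pi(s).
\end{equation}
We fix a deterministic optimal policy $\pi^*$ and set $G^*=V^*-Q^*$. Thus $G^*\ge0$ and $G^*(s,\pi^*(s))=0$.

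\subsection{Advantage Learning}

For a scaling parameter $\alpha\in[0,1)$, the AL operator is $\T_\AL Q=\T Q-\alpha(V-Q)$. To treat its variants together, we let the coefficient vary.

\begin{definition}[AL-type sequence]
A sequence $\{Q_k\}_{k\ge0}$, with $Q_0$ arbitrary, is of AL type if
\begin{equation}\label{eq:type}
Q_{k+1}=r+\gamma PV_k-\alpha_kg_k,\qquad g_k\triangleq V_k-Q_k\ge0,
\end{equation}
for some coefficients $\alpha_k(s,a)\in[0,\alpha]$. Its action gap is $G(s,a)\triangleq\liminf_{k\to\infty}g_k(s,a)$.
\end{definition}

The coefficients may depend on the iterates in any way. Value iteration is the case $\alpha_k\equiv0$, and AL is the case $\alpha_k\equiv\alpha$. The following two properties were introduced in \cite{bellemare16}.

\begin{definition}[optimality-preserving, gap-increasing]
An operator is optimality-preserving if its iterates from any $Q_0$ satisfy $V_k\to V^*$, and $\limsup_kQ_k(s,a)<V^*(s)$ whenever $G^*(s,a)>0$. It is gap-increasing if its iterates from any $Q_0$ satisfy $G\ge G^*$.
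\end{definition}

\section{Performance Loss Bound of AL-Type Sequences}

We first measure the cost of penalizing an optimal action. Let $\Delta_k(s)=g_k(s,\pi^*(s))$ be the amount by which this action trails the greedy one, and let $\pi_{K+1}(s)\in\arg\max_a(r+\gamma PV_K)(s,a)$ be the induced policy. Its loss is bounded as follows (proof in Appendix \ref{app:loss}).

\begin{thm}\label{thm:loss}
For every AL-type sequence and every $K\ge0$,
\[
\norm{V^*-V^{\pi_{K+1}}}\le\frac{2\gamma}{1-\gamma}\left[\gamma^K\norm{V^*-V_0}+\frac{\alpha}{2}\sum_{k=0}^{K-1}\gamma^{K-k-1}\norm{\Delta_k}\right].
\]
\end{thm}

Theorem 1 of \cite{zhang22} is this bound for AL, with $\alpha$ in place of $\alpha/2$ and $2V_{\max}$ in place of $\norm{V^*-V_0}$, where $V_{\max}$ bounds every $\norm{V^\pi}$. It therefore follows when $\norm{V^*-V_0}\le2V_{\max}$. The original proof uses this inequality in its last line, and it holds whenever $\norm{V_0}\le V_{\max}$.

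\paragraph{Three-State Example.} Some condition on $V_0$ is necessary. Let $\gamma=1/4$, and let $y,z$ be absorbing states with zero reward. From a third state $x$, one action leads to $y$ with reward $1$ and the other to $z$ with reward $0$, so we may take $V_{\max}=1$. Put $Q_0=32$ at $z$ and $Q_0=0$ elsewhere. Then $\Delta_0=0$, $V_1(y)=0$ and $V_1(z)=8$. Hence $\pi_2$ moves to $z$ and loses $1$, whereas the printed bound for $K=1$ is $1/3$.

\section{Clipped Advantage Learning}

We now recall the operator of \cite{zhang22} and state the main theorem.

\subsection{Methods}

Given a clipping ratio $c\in(0,1)$ and a constant $Q_l$, intended as a lower bound on the action values, the clipped AL operator is
\begin{equation}\label{eq:clip}
\T_\clip Q(s,a)=
\begin{cases}
\T_\AL Q(s,a), & \text{if } Q(s,a)-Q_l\ge c\,(V(s)-Q_l),\\
\T Q(s,a), & \text{otherwise.}
\end{cases}
\end{equation}
In the second case we say that $(s,a)$ is \textit{clipped}. The iterates form an AL-type sequence, with $\alpha_k(s,a)=0$ at clipped pairs and $\alpha_k(s,a)=\alpha$ elsewhere. Convergence of the state values does not depend on the form of the test, as the following consequence of Lemma \ref{lem:main} shows (proof in Appendix \ref{app:id}).

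\begin{corollary}\label{cor}
Every operator whose iterates are of AL type is optimality-preserving and gap-increasing. In particular, this holds for $\T_\clip$.
\end{corollary}

For finite MDPs this is Theorem 1 of \cite{bellemare16}, which is thus a by-product of our argument.

\subsection{Relation between Action Gap and Clipping Ratio}

Let $G_\AL$ and $G_\clip$ be the action gaps produced by $\T_\AL$ and $\T_\clip$ from arbitrary, possibly different, initial functions. When $V^*(s)>Q_l$, define the critical ratio
\begin{equation}\label{eq:crit}
c^*(s,a)\triangleq\frac{Q^*(s,a)-\alpha V^*(s)-(1-\alpha)Q_l}{(1-\alpha)(V^*(s)-Q_l)}
=1-\frac{G^*(s,a)}{(1-\alpha)(V^*(s)-Q_l)}.
\end{equation}
The gaps are related as follows (proof in Appendix \ref{app:gap}).

\begin{thm}\label{thm:gap}
For every $(s,a)$, the action gap produced by $\T$ is $G^*(s,a)$, and
\[
G^*(s,a)\le G_\clip(s,a)\le G_\AL(s,a)=\frac{G^*(s,a)}{1-\alpha}.
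\]
When $V^*(s)>Q_l$, the clipped iterates also satisfy the following:
\begin{enumerate}
\item if $c<c^*(s,a)$, then $G_\clip(s,a)=G_\AL(s,a)$;
\item if $c=c^*(s,a)$, then $\limsup_kg_k(s,a)=G_\AL(s,a)$, and so $G_\clip(s,a)=G_\AL(s,a)$ whenever $Q_k(s,a)$ converges;
\item if $c>c^*(s,a)$, then $G_\clip(s,a)=G^*(s,a)$.
\end{enumerate}
\end{thm}

Theorem 2 of \cite{zhang22} states the two inequalities, and asserts $G_\clip=G_\AL$ when
\begin{equation}\label{eq:printed}
Q_l\le\min_{s,a}\frac{Q^*(s,a)-\alpha V^*(s)}{1-\alpha}\qquad\text{and}\qquad c\le\min_{s,a}c^*(s,a).
\end{equation}
The first condition gives $Q_l\le V^*(s)$, and this must be strict for $c^*$ to be defined. Parts 1 and 2 therefore cover all of \eqref{eq:printed}, one pair at a time. The limit $\tilde Q_\infty$, which the original proof uses throughout, is needed only at the endpoint.

Part 3 is an addition. It shows that above the critical ratio the gap returns to the Bellman value $G^*$ along a subsequence.

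\paragraph{One-State Example.} Without convergence, the equality is false at the endpoint. Take one state and two actions $a,b$ with rewards $1,0$, and let
\[
\gamma=\tfrac12,\qquad\alpha=\tfrac14,\qquad Q_l=0,\qquad c=\tfrac13,\qquad Q_0\equiv1 .
\]
Then $V^*=2$, $Q^*(b)=1$, $G_\AL(b)=4/3$, $c^*(a)=1$ and $c^*(b)=1/3$, so \eqref{eq:printed} holds. By induction, $a$ is always greedy, $V_k=2-2^{-k}$, and $g_{k+1}(b)=1+\alpha_k(b)g_k(b)\le4/3$. In particular, all iterates stay above $Q_l$. Action $b$ is unclipped exactly when
\[
\tfrac43-g_k(b)\ge\tfrac23\,2^{-k}.
\]
An unclipped step divides the left side by $4$ and the right side by $2$, so the inequality cannot hold for all large $k$. Hence $b$ is clipped infinitely often, and each time $g_{k+1}(b)=1$. It follows that $G_\clip(b)=1<4/3=G_\AL(b)$.

\section{Conclusion}

The action gap theorem for clipped AL, the convergence results behind it, and the performance loss bound all follow from one identity. The resulting scalar recursion also determines the gap for every clipping ratio other than the critical one, where the printed statement needs a qualification. Since Lemma \ref{lem:main} allows arbitrary coefficients in $[0,\alpha]$, it applies unchanged to the adaptive clipping ratios suggested in \cite{zhang22}. Our analysis concerns exact updates, and the effect of sampling and approximation errors on the clipping test remains to be studied.

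\appendix
\section{Theorem Proofs}

\subsection{The Error Identity}\label{app:id}

\begin{lemma}\label{lem:main}
For an AL-type sequence, let $m=\min_s(V^*-V_0)(s)$ and $u_k=V^*-V_k-\gamma^km$. Then
\begin{equation}\label{eq:id}
u_{k+1}+g_{k+1}=G^*+\gamma Pu_k+\alpha_kg_k .
\end{equation}
Moreover, $u_k\ge0$ and $u_k\to0$. In particular, $V_k\to V^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:bellman} and \eqref{eq:type}, both sides of \eqref{eq:id} equal $V^*-Q_{k+1}-\gamma^{k+1}m$.

We have $u_0\ge0$ by the choice of $m$. If $u_k\ge0$, the right side of \eqref{eq:id} is nonnegative. At an action maximizing $Q_{k+1}(s,\cdot)$ the left side is $u_{k+1}(s)$, so $u_{k+1}\ge0$.

At the action $\pi^*(s)$ the term $G^*$ vanishes, and \eqref{eq:id} gives
\begin{equation}\label{eq:opt}
u_{k+1}+\Delta_{k+1}\le\gamma P_{\pi^*}u_k+\alpha\Delta_k .
\end{equation}
Bound $\alpha\Delta_k$ by $\Delta_k$ and sum over $0\le k<n$, so that the $\Delta_k$ telescope. Since $u_n,\Delta_n\ge0$, the partial sum $U_n=u_0+\dots+u_n$ satisfies
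\[
0\le U_n\le u_0+\Delta_0+\gamma P_{\pi^*}U_n,\qquad\text{so}\qquad\norm{U_n}\le\frac{\norm{u_0+\Delta_0}}{1-\gamma}.
\]
The nonnegative series $\sum_ku_k$ therefore converges, and $u_k\to0$.
\end{proof}

At each fixed pair $(s,a)$, identity \eqref{eq:id} is now the scalar recursion
\begin{equation}\label{eq:scalar}
g_{k+1}=G^*+\alpha_kg_k+\varepsilon_k,\qquad\varepsilon_k\triangleq\gamma Pu_k-u_{k+1}\to0 .
\end{equation}
As $\alpha_kg_k\ge0$, we get $\liminf_kg_k\ge G^*$, and hence $\limsup_kQ_k\le V^*-G^*$. This proves Corollary \ref{cor}.

\subsection{Proof of Theorem \ref{thm:loss}}\label{app:loss}

\begin{proof}
Since $u_{k+1},\Delta_{k+1}\ge0$, inequality \eqref{eq:opt} gives $\norm{u_{k+1}}\le\gamma\norm{u_k}+\alpha\norm{\Delta_k}$. Also $\norm{u_0}\le2\norm{V^*-V_0}$, so
\begin{equation}\label{eq:uK}
\norm{u_K}\le2\gamma^K\norm{V^*-V_0}+\alpha\sum_{k=0}^{K-1}\gamma^{K-k-1}\norm{\Delta_k}.
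\end{equation}
In each state, $\pi=\pi_{K+1}$ minimizes $G^*+\gamma Pu_K=V^*-\gamma^{K+1}m-(r+\gamma PV_K)$ over the actions. Comparing with $\pi^*$ and using $u_K\ge0$, we get $0\le G^*(s,\pi(s))\le\gamma\norm{u_K}$. By \eqref{eq:bellman},
\[
(V^*-V^\pi)(s)=G^*(s,\pi(s))+\gamma P_\pi(V^*-V^\pi)(s).
\]
Hence $\norm{V^*-V^\pi}\le\gamma\norm{u_K}/(1-\gamma)$, and \eqref{eq:uK} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\begin{proof}
Fix $(s,a)$, omit it from the notation, and put $L=G^*/(1-\alpha)$. For value iteration, \eqref{eq:scalar} gives $g_k\to G^*$. For any AL-type sequence it gives $g_{k+1}-L\le\alpha(g_k-L)+\varepsilon_k$. Thus, for fixed $N$ and all $k>N$,
\[
g_k-L\le\alpha^{k-N}(g_N-L)+\sum_{j=N}^{k-1}\alpha^{k-1-j}\varepsilon_j ,
\]
with equality if $\alpha_j=\alpha$ for all $j\ge N$. The right side tends to $0$, because $\alpha<1$ and $\varepsilon_j\to0$. Together with the lower bound after \eqref{eq:scalar}, this shows that
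\begin{equation}\label{eq:sandwich}
G^*\le\liminf_kg_k\le\limsup_kg_k\le L,\qquad\text{and}\quad g_k\to L\ \text{ if }\alpha_k=\alpha\text{ for all large }k.
\end{equation}
In particular, $G_\AL=L$ and $G^*\le G_\clip\le G_\AL$.

Now let $V^*>Q_l$ and consider the clipped iterates. By \eqref{eq:clip}, the pair is clipped at step $k$ exactly when $g_k>\theta_k\triangleq(1-c)(V_k-Q_l)$. By Lemma \ref{lem:main}, $\theta_k\to\theta\triangleq(1-c)(V^*-Q_l)$, and by \eqref{eq:crit}, $\theta-L=(c^*-c)(V^*-Q_l)$.
\begin{enumerate}
\item If $c<c^*$, then $\limsup_kg_k\le L<\theta$. So clipping eventually stops, and $g_k\to L$ by \eqref{eq:sandwich}.
\item If $c=c^*$, then either clipping stops and $g_k\to L$, or $g_k>\theta_k$ infinitely often, where $\theta_k\to L$. In both cases $\limsup_kg_k=L$. If $Q_k$ converges, then so does $g_k=V_k-Q_k$, and $G_\clip=L$.
\item If $c>c^*$, then clipping cannot stop, since that would give $L=\lim_kg_k\le\theta<L$. Along the clipped steps, $g_{k+1}=G^*+\varepsilon_k\to G^*$, so $G_\clip=G^*$.\qedhere
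\end{enumerate}
\end{proof}

\end{document}
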